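\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\FF{\mathbb{F}}
\def\ZZ{\mathbb{Z}}
\def\ee{\mathrm{e}}
\def\val{\mathop{\rm val}}
\def\dist{\mathop{\rm dist}}

\begin{document}

\title{Reduction Theorem for Scattered Attacks on\\ Local Quantum Key Distribution Networks\\ and Exact Threshold for Linear Key Rate\\ on the Square Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study key distribution over a network of short quantum key distribution links when Eve occupies each relay independently with probability $p$. The occupied relays are unknown and may behave arbitrarily. All nodes can use an authenticated public channel, and rates are taken in the limit of long link keys. We assume that the network is local, i.e., it has bounded link length, density and degree, and no large holes.
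We prove a reduction theorem: with an arbitrarily small loss of rate, a linear flow code that is secure for each of several sufficiently separated attacks can be made secure for their union.
Consequently, for sufficiently small $p$ and a fixed failure probability, a local network with $N$ relays nearly achieves its minimum cut minus $O(\log N/\log(1/p))$, although about $pN$ relays are occupied.
For the square lattice of large width $w$ and length $\ee^{\alpha w}$, the capacity is of order $w$ when $\alpha<\tau(p)$ and is zero when $\alpha>\tau(p)$, where $\tau(p)$ is the inverse correlation length of the occupied relays. Thus a linear rate survives up to the percolation threshold, and up to the exponent of the distance at which Eve disconnects the network.
Finally, when each site of this lattice is replaced by a large constant number of relays, the capacity is close to $(1-p)^2$ times the minimum cut for every $p<1$.
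\end{abstract}

\section{Introduction}

Secure network coding protects a message from an adversary, Eve, who has access to a part of a network. Cai and Yeung \cite{CY} treated an adversary who reads a bounded number of channels, and the paper \cite{YSJL} added robustness against injected errors. Hayashi, Owari, Kato, and Cai \cite{HOKC,HC} proved that injection does not increase the leakage of a linear network. They obtained the secure rate $m_0-m_2$ and the secure and robust rate $m_0-m_1-m_2$, where $m_0$, $m_1$, and $m_2$ are the ranks of the transmitted, injected, and leaked information. They applied these rates to quantum key distribution (QKD), and asked which networks of short QKD links allow secure communication over a long distance when Eve occupies some relays. Occupied nodes were also studied in \cite{Salvail,Che,SL}.

However, the guarantees of these studies charge Eve's nodes against the connectivity of the network. A long network has far more relays than disjoint paths. If each relay is occupied with a fixed probability $p$, then every one of these paths contains occupied relays with high probability, and the guaranteed rate is zero.

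One method is known to survive in this situation. Every relay announces the sum of its link keys. This \emph{sum protocol} is secure whenever some path avoids Eve \cite{Jain,MNS,Ando}, but its rate is that of a single link, however wide the network is. Beals and Sanders \cite{BS} used a protocol of this kind against randomly occupied relays, with a width logarithmic in the distance. On a lattice of width $w$ and length $L$, one can run it on parallel strips of width of order $\log L$, which gives a rate of order $w/\log L$. To our knowledge, it has not been known whether this loss is necessary. The difficulty is that Alice and Bob do not know the occupied relays, and such ignorance can reduce the capacity of a wiretap network \cite{CHK}.

This paper shows that the loss is not necessary. As is usual for QKD networks, we assume an authenticated public channel for all nodes, and we let the link keys be long. We consider \emph{local} networks, which have bounded link length, density and degree, and whose cycles are generated by short cycles.

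Firstly, we prove a reduction theorem of a different kind from that of \cite{HOKC}. It reduces an attack on any number of well separated regions of a local network to an attack on one region (Theorem \ref{T1}). Secondly, we apply it to a local network with $N$ relays and minimum cut $m_0$. For each $\eta>0$ and all sufficiently small $p$, the rate
\begin{align*}
\ee^{-\eta}\Big(m_0-O\Big(\frac{\log (N/\epsilon)}{\log (1/p)}\Big)\Big)
\end{align*}
is achievable with secrecy and robustness, except with probability $\epsilon$ (Theorem \ref{T2}). Hence the $pN$ occupied relays cost only a logarithmic number of paths and a small fraction of the rate.

Thirdly, for the square lattice we remove the assumption that $p$ is small. Let $L=\ee^{\alpha w}$ with large $w$. Eve disconnects the lattice when $\alpha$ exceeds a percolation exponent $\tau(p)$, which is positive for $p$ below the threshold of about $0.407$. We show that the capacity is of order $w$ for \emph{every} $\alpha<\tau(p)$, where parallel sum protocols give only a bounded rate. We also determine the trade-off between rate and distance in the limit $p\to0$ (Theorem \ref{T3}). Lastly, for a lattice whose sites are large cities of relays, we determine the capacity to the leading order for every $p<1$ (Theorem \ref{T4}). These results are asymptotic, and our constants are far from practical values.

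The paper is arranged in the following way. Section \ref{S2} gives the model and the reduction theorem. Section \ref{S3} defines the capacity and treats general local networks. Sections \ref{S4} and \ref{S5} treat the square lattice and the lattice of cities, and Section \ref{S6} concludes. The appendices prove two coding lemmas.

\section{Formulation of local network and reduction theorem}\label{S2}

\subsection{Network model}
A network is a finite undirected graph $G=(V,E)$ without loops. Its nodes are divided into Alice's nodes $V_A$, Bob's nodes $V_B$, and the relays $V_R$. We put $N:=|V_R|\ge1$, and write $m_0=m_0(G)$ for the minimum number of edges whose removal separates $V_A$ from $V_B$. By QKD, each edge gives its two ends $n$ secret uniform bits, independently of the other edges. Every node has private randomness and can make announcements on a public channel. An announcement reaches all nodes and Eve unchanged, with the name of its sender.

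Eve occupies a set $S\subset V_R$, which is not known to the other nodes. Let $E(S)$ be the set of edges incident to $S$. In a \emph{passive attack}, she obtains the announcements and everything held by the nodes in $S$. In an \emph{active attack}, she also chooses the keys on $E(S)$ and the announcements of $S$. She may speak after hearing the other relays.

\subsection{Flow code}
Throughout, $q$ is a power of $2$, so that we need no orientation of the edges. Let $W$ be a finite-dimensional vector space over $\FF_q$. For $z=[z_e]_{e\in E}\in W^E$, we define
\begin{align}
\partial z(v):=\sum_{e\ni v}z_e,\qquad \val z:=\sum_{v\in V_A}\partial z(v).
\end{align}
We call $z$ a \emph{flow} when $\partial z(v)=0$ for every relay $v$, and call $\val z$ its value. A \emph{circulation} is a flow with value $0$.

\begin{definition}
A \emph{flow code} $\Phi$ consists of a space $W$ and subspaces $W_e\subset W$ for $e\in E$. Its \emph{dimension} is $\dim W$, and its \emph{load} on $e$ is $\dim W_e$. A flow $z$ is \emph{admissible} when $z_e\in W_e$ for all $e$. The code \emph{avoids} $F\subset E$ when every $u\in W$ is the value of an admissible flow that vanishes on $F$.
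\end{definition}

A flow code is executed as follows. The ends of each edge $e$ convert $\dim W_e\cdot\log_2q$ key bits to a uniform element $X_e\in W_e$. Each relay $v$ announces $\partial X(v)$. Alice's key is $\val X$. Since $\sum_{v\in V}\partial X(v)=0$, Bob obtains it by adding the announcements to $\sum_{v\in V_B}\partial X(v)$. The sum protocol is the case $W_e=W=\FF_q$. See \cite{Ando} for a closely related normal form of linear key relay.

\begin{lemma}\label{L1}
Assume that $\Phi$ avoids $E(S)$. Fix $X_e$ arbitrarily for $e\in E(S)$, and let the other $X_e$ be independent and uniform. Then $\val X$ is uniform on $W$ and independent of $[\partial X(v)]_{v\in V_R}$.
\end{lemma}

\begin{proof}
For $u\in W$, take an admissible flow $z$ with value $u$ that vanishes on $E(S)$. The map $X\mapsto X+z$ preserves the distribution of $X$ and every $\partial X(v)$ with $v\in V_R$, and it shifts $\val X$ by $u$.
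\end{proof}

The flows appear only in this proof. The nodes need neither them nor $S$.

Our basic example is secret sharing over disjoint paths. By Menger's theorem, there are $m_0$ edge-disjoint paths from $V_A$ to $V_B$ whose inner nodes are relays. For $k\le m_0\le q$, take Vandermonde vectors $h_1,\ldots,h_{m_0}\in W:=\FF_q^k$, any $k$ of which form a basis. Put $W_e:=\FF_qh_i$ on the $i$-th path, and $W_e:=\{0\}$ on the unused edges. This \emph{path code} has dimension $k$ and loads at most $1$. It avoids every set of edges that misses at least $k$ of the paths.

\subsection{Local network}
We place the nodes at points of $\ZZ^d$, and place each edge at one of its ends. Distances and diameters refer to these positions and to the maximum norm. The ball of radius $r$ around $x$ in $\ZZ^d$ is written as $B(x,r)$.

\begin{definition}
For positive integers $d$ and $\sigma$, a network is \emph{$(d,\sigma)$-local} when it has a placement with the following properties.
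\begin{description}
\item[(A1)] Each point carries at most $\sigma$ nodes, each node has at most $\sigma$ edges, and the ends of each edge are within distance $\sigma$.
\item[(A2)] Every $\FF_2$-valued circulation is a sum of $\FF_2$-valued circulations whose supports have diameter at most $\sigma$.
\end{description}
\end{definition}

The $\FF_2$-valued circulations form the cycle space of the graph in which $V_A$ and $V_B$ are each contracted to one node. Hence (A2) holds, for example, when this graph is planar and the edges of each inner face have diameter at most $\sigma$. Some condition like (A2) is needed, because random occupation disconnects long parallel paths with no links between them.

\subsection{Reduction theorem}
We now define the attacks to be reduced. They consist of pieces of different sizes, and the required distance between two pieces depends only on the smaller one. Fix an integer $\rho\ge\sigma$ and a real number $0<\eta\le1$, and put
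\begin{align}
a:=\lceil 23\,d\,6^d\rho/\eta\rceil,\qquad t_j:=\rho2^j,\qquad \ell_j:=\sigma a^j2^{j(j+1)}\qquad(j\ge0).\label{E1}
\end{align}
Thus $\ell_0=\sigma$ and $\ell_j=a4^j\ell_{j-1}$. Table \ref{TB1} lists the parameters.

\begin{table}[htb]
\caption{Parameters}\label{TB1}
\centering
\begin{tabular}{|c|l|}\hline
$m_0$, $N$ & Minimum cut and number of relays\\ \hline
$d$, $\sigma$ & Dimension and locality of the network\\ \hline
$\eta$ & Allowed loss of rate\\ \hline
$t_j$, $\ell_j$ & Largest size and diameter of a piece of level $j$\\ \hline
\end{tabular}
\end{table}

\begin{definition}
A family $\{F_i\}$ of sets of edges is \emph{scattered} when each nonempty $F_i$ can be given a level $j_i\ge1$ with the following properties.
\begin{description}
\item[(B1)] $F_i$ has at most $t_{j_i}$ edges and diameter at most $\ell_{j_i}$.
\item[(B2)] $\dist(F_i,F_{i'})>5\ell_{\min(j_i,j_{i'})}$ for $i\neq i'$.
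\end{description}
\end{definition}

\begin{theorem}[Reduction Theorem]\label{T1}
Let $G$ be $(d,\sigma)$-local and $q>2^{|E|}$. Let $\Phi$ be a flow code over $\FF_q$ that avoids the empty set and has loads at most $\lambda$. Then there is a finite list of flow codes with the same space $W$ that has the following properties.
\begin{enumerate}
\item On every edge, the load averaged over the list is at most $\ee^{\eta}\lambda$.
\item For every scattered family $\{F_i\}$ such that $\Phi$ avoids each single $F_i$, every code in the list avoids $\bigcup_iF_i$.
\end{enumerate}
\end{theorem}

The list does not depend on the family, and the number of pieces is unrestricted. Before the proof, we treat a single level. The idea is that a small generic space of circulations can imitate every circulation on any few edges, and that cutting this space off outside a box costs key only near the boundary of the box. For integers $\ell$ and $s$, we define the walls
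\begin{align*}
\Omega(\ell,s):=\{y\in\ZZ^d\mid y_i\equiv s \pmod{\ell}\hbox{ for some }i\}.
\end{align*}

\begin{lemma}\label{L2}
Let $G$ be $(d,\sigma)$-local, $q>2^{|E|}$, $t\ge1$, $\ell\ge\sigma$, and $s\in\ZZ$. For a flow code $\Phi$ with loads $\lambda(e)$, there is a flow code $\Phi'$ with subspaces $W_e'\supset W_e$ whose loads satisfy
\begin{align}
\lambda'(e)\le\Big(1+6^dt\cdot{\bf 1}\big[\dist(e,\Omega(\ell,s))\le\sigma\big]\Big)\max_{e'\in B(e,5\ell)}\lambda(e'),\label{E2}
\end{align}
and which has the following property. Let $g$ be an admissible circulation of $\Phi$, and let $F$ be a nonempty set of at most $t$ edges with diameter at most $\ell$. Then $\Phi'$ has an admissible circulation that equals $g$ on $F$ and vanishes at distance more than $5\ell$ from $F$.
\end{lemma}

\begin{proof}
{\bf Step (1): Cutting off a circulation.}
By (A2), the $\FF_2$-valued circulations have a basis $\{\gamma_f\}$ whose supports have diameter at most $\sigma$. We place the index $f$ at one of the edges in the support of $\gamma_f$. The equations that define a circulation have coefficients in $\FF_2$. Hence every $W$-valued circulation is uniquely written as $g=\sum_f\gamma_f\psi_f(g)$, where $\psi_f(g)\in W$ is $\FF_q$-linear in $g$. For $Q\subset\ZZ^d$, we define the circulation
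\begin{align*}
g^Q:=\sum_{f\in Q}\gamma_f\psi_f(g).
\end{align*}
Every $f$ that contributes to an edge $e$ lies in $B(e,\sigma)$. Therefore,
\begin{align}
g^Q_e=g_e\ \hbox{ if }B(e,\sigma)\subset Q,\qquad g^Q_e=0\ \hbox{ if }B(e,\sigma)\cap Q=\emptyset.\label{E3}
\end{align}

{\bf Step (2): Generic circulations.}
A \emph{box} is a set $Q=(s,\ldots,s)+\ell x+\{0,\ldots,4\ell-1\}^d$ with $x\in\ZZ^d$. Let ${\cal C}$ be the space of admissible circulations of $\Phi$. For each box $Q$ that contains an edge, put $r_Q:=t\max_{e\in Q}\lambda(e)$, and let ${\cal C}_Q$ be spanned by $r_Q$ independent uniform elements of ${\cal C}$.

For a set $F$ of at most $t$ edges in $Q$, the space ${\cal C}|_F$ of restrictions to $F$ has dimension at most $r_Q$. So it has fewer than $q^{r_Q}/(q-1)$ hyperplanes, and each of them contains ${\cal C}_Q|_F$ with probability $q^{-r_Q}$. Hence ${\cal C}_Q|_F\neq{\cal C}|_F$ with probability less than $1/(q-1)$. Since $q-1\ge2^{|E|}$, we can fix ${\cal C}_Q$ so that
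\begin{align}
{\cal C}_Q|_F={\cal C}|_F\quad\hbox{for every set $F$ of at most $t$ edges in $Q$.}\label{E4}
\end{align}

{\bf Step (3): Construction of $\Phi'$.}
We define
\begin{align*}
W'_e:=W_e+\sum_Q\{g^Q_e\mid g\in{\cal C}_Q\}.
\end{align*}
By \eqref{E3}, a box enlarges $W_e$ only when $B(e,\sigma)$ meets both the box and its complement, and then $\dist(e,\Omega(\ell,s))\le\sigma$. Since $\sigma\le\ell$, at most $6^d$ boxes meet $B(e,\sigma)$, and they lie in $B(e,5\ell)$. Each box $Q$ adds at most $r_Q$ dimensions. This proves \eqref{E2}.

Let $g$ and $F$ be as in the statement. The $\sigma$-neighborhood of $F$ has diameter at most $3\ell$, so it lies in some box $Q$. By \eqref{E4}, some $\tilde g\in{\cal C}_Q$ equals $g$ on $F$. The circulation $\tilde g^Q$ is admissible for $\Phi'$. By \eqref{E3}, it equals $g$ on $F$, and it vanishes at distance more than $\sigma$ from $Q$, hence at distance more than $5\ell$ from $F$.
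\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
{\bf Step (1): Code construction.}
Choose $J\ge1$ so that $t_J\ge|E|$ and $\ell_J$ exceeds the diameter of the network. Lowering a level above $J$ to $J$ preserves (B1) and (B2), so we only need the levels $1,\ldots,J$.

Choose shifts $s_j\in\{0,\ldots,\ell_j-1\}$, and put $\Omega_j:=\Omega(\ell_j,s_j)$. We start from $\Phi_J:=\Phi$. For $j=J,\ldots,1$ in this order, we obtain $\Phi_{j-1}$ by applying Lemma \ref{L2} to $\Phi_j$ with $(t_j,\ell_j,s_j)$. Our list consists of the codes $\Phi_0$, one for each choice of $(s_1,\ldots,s_J)$.

{\bf Step (2): Evaluation of the load.}
Fix an edge $e$. Repeated use of \eqref{E2} gives edges $e_0=e,e_1,\ldots,e_J$ with $\dist(e_{j-1},e_j)\le5\ell_j$ such that the load of $\Phi_0$ on $e$ is at most
\begin{align*}
\lambda\prod_{j=1}^J\Big(1+6^dt_j{\bf 1}[\dist(e_{j-1},\Omega_j)\le\sigma]\Big)
\le\lambda\prod_{j=1}^J\Big(1+6^dt_j{\bf 1}[\dist(e,\Omega_j)\le11\ell_{j-1}]\Big).
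\end{align*}
Here we used $\dist(e,e_{j-1})\le5(\ell_1+\cdots+\ell_{j-1})\le10\ell_{j-1}$ and $\sigma\le\ell_{j-1}$. The $j$-th factor on the right depends only on $s_j$. For uniform $s_j$, its indicator equals $1$ with probability at most $d(22\ell_{j-1}+1)/\ell_j\le23d/(a4^j)$. Averaging over the independent shifts, we bound the average load by
\begin{align*}
\lambda\prod_{j=1}^J\Big(1+\frac{23\,d\,6^d\rho}{a2^j}\Big)\le\lambda\prod_{j=1}^J(1+\eta2^{-j})\le\ee^\eta\lambda.
\end{align*}

{\bf Step (3): Avoidance.}
Fix the shifts, the family, and $u\in W$. By downward induction, we construct an admissible flow $z^{(j)}$ of $\Phi_j$ that has value $u$ and vanishes on all pieces of level greater than $j$. The flow $z^{(J)}$ exists because $\Phi$ avoids the empty set.

Given $z^{(j)}$, consider a piece $F_i$ of level $j$. The code $\Phi$ has an admissible flow $y_i$ with value $u$ that vanishes on $F_i$. Then $z^{(j)}-y_i$ is an admissible circulation of $\Phi_j$ that equals $z^{(j)}$ on $F_i$. Lemma \ref{L2} gives an admissible circulation $g_i$ of $\Phi_{j-1}$ that equals $z^{(j)}$ on $F_i$ and is supported within distance $5\ell_j$ of $F_i$. By (B2), $g_i$ vanishes on every other piece of level at least $j$. Hence
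\begin{align*}
z^{(j-1)}:=z^{(j)}-\sum_{i:\,j_i=j}g_i
\end{align*}
has the required properties. The flow $z^{(0)}$ vanishes on all the pieces.
\end{proof}

\begin{remark}
The spaces ${\cal C}_Q$ play the role of keys that are added and canceled inside the network, a technique used in \cite{CHK}. Averaging over shifted grids is the shifting method of \cite{HM}. Keeping a constant rate by a convergent product of overheads over many levels is an idea from fault-tolerant computation \cite{YK,GB}.
\end{remark}

\section{Asymptotic setting with secrecy and robustness}\label{S3}

From now on, each relay belongs to $S$ independently with probability $p\in(0,1)$, and $S$ does not change during the protocol. A protocol may be non-linear and may use any finite amount of public interaction. Alice and Bob must output keys $K_A,K_B\in\{0,1\}^\kappa$, and they cannot abort. Alice can then send a message by a one-time pad.

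Let $Y_E$ be Eve's information, and let $U$ be uniform on $\{0,1\}^\kappa$. For a fixed $S$, we measure secrecy and robustness together by
\begin{align}
\Delta(S):=\sup\frac12\big\|P_{K_AK_BY_E}-P_{UU}\times P_{Y_E}\big\|_1,
\end{align}
where the supremum is over active attacks. For $0<\epsilon<1$, the \emph{capacity} $C_\epsilon(G,p)$ is the supremum of $\lim\kappa/n$ over sequences of protocols with $n\to\infty$ and $\limsup{\mathbb E}\Delta(S)\le\epsilon$. Allowing only the passive attack, we define $C^{\rm pas}_\epsilon(G,p)\ge C_\epsilon(G,p)$ in the same way.

The following two lemmas are shown in Appendices \ref{A1} and \ref{A2}.

\begin{lemma}\label{L3}
Consider a finite list of flow codes of dimension $k\ge1$ over $\FF_q$ whose average load is at most $\lambda$ on every edge. Assume that, with probability at least $1-\epsilon$, all of them avoid $E(S)$. Then $C_\epsilon(G,p)\ge k/\lambda$.
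\end{lemma}

\begin{lemma}\label{L4}
If $\Pr\{m_0(G-S)\le x\}>\epsilon$, then $C^{\rm pas}_\epsilon(G,p)\le x$.
\end{lemma}

In particular, both capacities are at most $m_0$. The reduction theorem gives the following lower bound.

\begin{theorem}\label{T2}
For any $d$, $\sigma$, and $0<\eta\le1$, there is a constant $\Lambda$ such that every $(d,\sigma)$-local network satisfies
\begin{align}
C_\epsilon(G,p)\ge\ee^{-\eta}\Big(m_0-\sigma\,\frac{\ln(2N/\epsilon)}{\ln(1/(\Lambda p))}\Big)\label{E5}
\end{align}
for $p\le1/(2\Lambda)$ and $0<\epsilon<1$. When the $m_0$ edge-disjoint paths can be chosen with no common relay, the factor $\sigma$ in \eqref{E5} can be replaced by $1$.
\end{theorem}

For the proof, we show that a sparse random set splits into a scattered family of small groups. Decompositions of this type go back to \cite{FS,Gacs}. We need a version in which the probability of a group is exponentially small in its size. With the parameters \eqref{E1}, put
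\begin{align}
\Lambda:=16\sigma\big(2^{16}(15\sigma)^2a^4\big)^d.\label{E6}
\end{align}
For fixed $d$ and $\sigma$, this number grows polynomially in $\rho/\eta$.

\begin{lemma}\label{L5}
Let $T$ be a random set of relays of a $(d,\sigma)$-local network. Assume that $\Pr\{T'\subset T\}\le\pi^{|T'|}$ for every set $T'$, and that $\Lambda\pi\le1/2$. Then $T$ can be partitioned into groups with the following properties.
\begin{description}
\item[(C1)] Different groups have distance greater than $7\ell_1$.
\item[(C2)] Give each $v\in T$ any set $F_v$ of at most $\rho$ edges in $B(v,\rho)$. Then the unions of the sets $F_v$ over the individual groups form a scattered family.
\item[(C3)] For every real $m\ge0$, the probability that some group has more than $m$ elements is at most $2N(\Lambda\pi)^m$.
\end{description}
\end{lemma}

\begin{proof}
{\bf Step (1): Construction of the groups.}
We say that a group has level $j$ when its size lies in $[2^{j-1},2^j)$. We start with singletons. Whenever two groups have distance at most $7\ell_j$, where $j$ is the smaller of their levels, we merge them and call this a merger of level $j$. We record it by a link between a closest pair of their elements. The process terminates, and the links form a spanning tree of each final group. Two final groups of levels $j\le j'$ have distance greater than $7\ell_j$. This gives (C1), and it gives (B2) for the sets in (C2) because $\rho\le\ell_1$.

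A merger of level $j$ produces a group of level greater than $j$. So all links in a group of level $j$ have length at most $7\ell_{j-1}$. The corresponding set of edges has at most $\rho2^j=t_j$ elements, and its diameter is at most $7\cdot2^j\ell_{j-1}+2\rho\le\ell_j$. This gives (B1), and proves (C2).

{\bf Step (2): Counting the groups.}
A group of size $r$ has at most $\max(r2^{1-j}-1,0)$ links of level at least $j$. This follows by induction over the mergers, since such a link joins two groups that both have at least $2^{j-1}$ elements. In particular, the levels of its links sum to at most $\sum_{j\ge1}r2^{1-j}=2r$.

We describe a possible group of size $r$ by its tree. There are at most $N$ choices of the root, $4^r$ shapes of a rooted ordered tree, and $\binom{2r}{r-1}\le4^r$ sequences of levels. Given a parent, its child along a link of level $j$ has at most $\sigma(15\ell_j)^d$ choices. Hence the number of sets of size $r$ that can occur as a group is at most
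\begin{align*}
N(16\sigma)^r\prod_{j\ge1}(15\ell_j)^{dr2^{1-j}}=N\Lambda^r,
\end{align*}
where we used $\sum_j2^{1-j}=2$, $\sum_jj2^{1-j}=4$, and $\sum_jj(j+1)2^{1-j}=16$. Each of these sets lies in $T$ with probability at most $\pi^r$. Summing over $r>m$, we obtain (C3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We take $\rho:=\sigma$ and define $\Lambda$ by \eqref{E6}. Put
\begin{align}
m:=\frac{\ln(2N/\epsilon)}{\ln(1/(\Lambda p))},\qquad k:=m_0-\lfloor\sigma m\rfloor.\label{E7}
\end{align}
We may assume $k\ge1$, since \eqref{E5} is trivial otherwise. Applying Theorem \ref{T1} to the path code of dimension $k$, we obtain a list with average loads at most $\ee^\eta$.

We apply Lemma \ref{L5} with $T=S$, $\pi=p$, and $F_v=E(\{v\})$. With probability at least $1-\epsilon$, every group has at most $m$ relays. Then the edges of each group meet at most $\lfloor\sigma m\rfloor$ paths, so the path code avoids them. By (C2) and Theorem \ref{T1}, all codes in the list avoid $E(S)$. Lemma \ref{L3} yields \eqref{E5}. When the paths have no common relay, a group meets at most $\lfloor m\rfloor$ paths, and we take $k:=m_0-\lfloor m\rfloor$.
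\end{proof}

\begin{remark}\label{R2}
This proof uses only the inequality $\Pr\{T'\subset S\}\le p^{|T'|}$. So it also covers correlated occupation that satisfies this inequality.
\end{remark}

\begin{remark}
The rate $m_0-m_1-m_2$ of \cite{YSJL,HOKC} contains a term for the injected errors, while \eqref{E5} does not. This difference comes from the public channel, which those codes do not use. We need it both to execute a flow code and to locate false announcements.
\end{remark}

\section{Application to square lattice}\label{S4}

\subsection{Summary for the square lattice}
The network $G_{w,L}$ has the nodes $\{0,\ldots,L+1\}\times\{1,\ldots,w\}$. Column $0$ belongs to Alice, column $L+1$ belongs to Bob, and the other $N=wL$ nodes are relays. Horizontal neighbors are joined by edges, and so are vertically neighboring relays. The rows are $m_0=w$ paths with no common relay.

To state the threshold, occupy each point of $\ZZ^2$ independently with probability $p$. A \emph{$*$-path} is a sequence of distinct points in which consecutive points have distance $1$, so that diagonal steps are allowed. We write $x\leftrightarrow y$ when a $*$-path of occupied points joins $x$ and $y$, and define the inverse correlation length
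\begin{align}
\tau(p):=-\lim_{s\to\infty}\frac1s\ln\Pr\{(0,0)\leftrightarrow(0,s)\}.
\end{align}
Let $p_c\approx0.593$ be the critical probability of nearest-neighbor site percolation on $\ZZ^2$. It is known that $\tau(p)>0$ for $p<1-p_c$ and $\tau(p)=0$ for $p>1-p_c$ \cite{Russo,Menshikov,Grimmett}. This fact locates the threshold, but the proof below does not use it.

\begin{theorem}\label{T3}
The following statements hold for the networks $G_{w,L}$.
\begin{enumerate}
\item[(i)] Let $0<\alpha<\tau(p)$. There is $c>0$, depending only on $p$ and $\alpha$, such that
\begin{align*}
C_\epsilon(G_{w,L},p)\ge cw
\end{align*}
for all sufficiently large $w$, all $L\le\ee^{\alpha w}$, and all $\epsilon\ge\ee^{-cw}$.
\item[(ii)] Let $\alpha>\tau(p)$ and fix $\epsilon$. Then $C^{\rm pas}_\epsilon(G_{w,L},p)=0$ for all sufficiently large $w$ and all $L\ge\ee^{\alpha w}$.
\item[(iii)] Fix $\epsilon$ and $0<\beta<1$, and put $L=\lceil p^{-\beta w}\rceil$. Then
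\begin{align*}
\lim_{p\to0}\liminf_{w\to\infty}\frac{C_\epsilon(G_{w,L},p)}{w}
=\lim_{p\to0}\limsup_{w\to\infty}\frac{C^{\rm pas}_\epsilon(G_{w,L},p)}{w}=1-\beta.
\end{align*}
\end{enumerate}
\end{theorem}

Table \ref{TB2} compares this theorem with the earlier methods.

\begin{table}[htb]
\caption{Rates for $L=\ee^{\alpha w}$ with fixed $p$, $\alpha$, $\epsilon$ and large $w$}\label{TB2}
\centering
\begin{tabular}{|l|c|c|}\hline
Method & $0<\alpha<\tau(p)$ & $\alpha>\tau(p)$\\ \hline\hline
Secret sharing over disjoint paths & $0$ & $0$\\ \hline
Sum protocols on parallel strips & $\Theta(1)$ & $0$\\ \hline
Capacity (Theorem \ref{T3}) & $\Theta(w)$ & $0$\\ \hline
\end{tabular}
\end{table}

\subsection{Preparations}
First, we describe flows by heights. For $0\le x\le L$ and $0\le y\le w$, the \emph{face} $(x,y)$ is the unit square with lower left corner $(x,y)$. It is a bottom face when $y=0$ and a top face when $y=w$. Every edge lies between two faces. For a flow $z$ with value $u$, let the \emph{height} $\phi(x,y)$ be the sum of $z$ over the horizontal edges between columns $x$ and $x+1$ in rows $1,\ldots,y$. Summing the equations $\partial z=0$ along a column, we find the following.
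\begin{description}
\item[(D1)] The height is $0$ on the bottom faces and $u$ on the top faces.
\item[(D2)] $z_e$ is the difference of the heights on the two sides of $e$.
\end{description}
Conversely, any function on the faces with (D1) defines a flow with value $u$ by (D2). Taking $u=0$, we see that every $\FF_2$-valued circulation is a sum of boundaries of faces other than the top and bottom ones. Hence $G_{w,L}$ is $(2,4)$-local.

Next, we recall two inequalities for increasing events under independent occupation \cite[Chapter 2]{Grimmett}. The Harris inequality says that the probability of their intersection is at least the product of their probabilities. The BK inequality \cite{BK} says that, on finitely many points, the probability that they have pairwise disjoint sets of occupied points as witnesses is at most this product.

Conditioning on the occupation of $y$, the Harris inequality gives
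\begin{align*}
p\Pr\{x\leftrightarrow x'\}\ge\Pr\{x\leftrightarrow y\}\Pr\{y\leftrightarrow x'\}.
\end{align*}
Hence $\Pr\{0\leftrightarrow(0,s)\}/p$ is supermultiplicative in $s$. So the limit $\tau=\tau(p)$ exists, and $\Pr\{0\leftrightarrow(0,s)\}\le p\ee^{-\tau s}$. For $y=(y_1,s)$, we take $x=0$ and $x'=(0,2s)$ and use the reflection in row $s$. By the symmetries of the lattice, we obtain
\begin{align}
\Pr\{0\leftrightarrow y\}\le\ee^{-\tau\|y\|_\infty}\quad\hbox{for all }y\in\ZZ^2.\label{E8}
\end{align}

\subsection{Achievability of linear rate}
Near the threshold, $S$ is not sparse, and Lemma \ref{L5} does not apply to it. Instead, we apply the lemma to long disjoint paths in $S$, and we handle the remaining relays by flattening the heights.

\begin{proof}[Proof of Theorem \ref{T3} (i)]
{\bf Step (1): Parameters.}
Choose an integer $D\ge2$ such that $\delta:=1/D$ satisfies $(1-\delta)^3\tau>\alpha$. For an integer $b\ge2$, we take
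\begin{align*}
d=2,\quad\sigma=4,\quad\eta=1,\quad\rho=100b^2,\quad\pi=8b\,\ee^{-\tau(b-1)}.
\end{align*}
Since $\Lambda$ in \eqref{E6} grows polynomially in $b$, we can fix $b$ so that
\begin{align}
\Lambda\pi\le\min\{1/2,\ \ee^{-(1-\delta)\tau b}\}.\label{E9}
\end{align}
The numbers $D$ and $b$ depend only on $p$ and $\alpha$. We assume $w\ge Db$.

{\bf Step (2): Large clusters.}
A \emph{cluster} is a component of $S$ with respect to $*$-paths. Its \emph{span} is its diameter plus one. It is \emph{large} when its span is at least $Db$, and \emph{small} otherwise. A \emph{stick} with base $v$ is a $*$-path in $S$ that starts at $v$ and stops when it first reaches distance $b-1$ from $v$. In each large cluster, we choose a family of disjoint sticks with the maximum cardinality. Let $T$ be the set of all their bases.

By \eqref{E8}, a given relay is the base of some stick with probability at most $\pi$. Since the chosen sticks are disjoint, the BK inequality gives $\Pr\{T'\subset T\}\le\pi^{|T'|}$. So we can partition $T$ by Lemma \ref{L5}.

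Every node of a large cluster is the base of some stick, and this stick meets a chosen one by maximality. Hence the node is within distance $2(b-1)$ of a chosen base in the same cluster. As the cluster is connected, its chosen bases are linked by steps of length at most $4b\le7\ell_1$. By (C1), they belong to one group. For $v\in T$, let $F_v$ be the set of edges incident to those nodes of its cluster that lie in $B(v,2b)$. This set has at most $4(4b+1)^2\le\rho$ edges and lies in $B(v,\rho)$. The union of the sets $F_v$ over a group consists exactly of the edges incident to the clusters of that group. By (C2), these unions form a scattered family.

Next, we count the rows met by a large cluster of span $s$. The cluster contains a $*$-path whose ends have distance $s-1$. From the beginning of this path, cut off consecutive disjoint sticks as long as possible, and let $r$ be their number. Each stick advances the starting point by at most $b$, and the remainder stays within distance $b-2$ of its starting point. Hence $s-1\le rb+b-2$, which gives $rb\ge s-b\ge(1-\delta)s$. The cluster has at least $r$ chosen bases and meets at most $s$ rows. Therefore, the clusters of a group with at most
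\begin{align*}
m:=(1-\delta)^2w/b
\end{align*}
elements meet at most $bm/(1-\delta)=(1-\delta)w$ rows in total. In this case, the path code of dimension $k:=\lceil\delta w\rceil$ on the rows avoids their edges.

We apply Theorem \ref{T1} to this path code. The resulting list has average loads at most $\ee$. By (C3) and \eqref{E9}, all of its codes avoid the union of the edges of all large clusters, except with probability at most
\begin{align}
2wL(\Lambda\pi)^m\le2w\exp\big(-((1-\delta)^3\tau-\alpha)w\big).\label{E10}
\end{align}

{\bf Step (3): Small clusters.}
Put $R:=Db+2$. In every code of the list, we replace $W_e$ by
\begin{align*}
W^+_e:=\sum_{e'\in B(e,R)}W_{e'}.
\end{align*}
The average loads are now at most $4\ee(2R+1)^2$. We show that the new code avoids $E(S)$ whenever the old code avoids the edges of the large clusters.

Let $z$ be an admissible flow of the old code that has value $u$ and vanishes on those edges, and let $\phi$ be its height. We say that a face belongs to a cluster when one of its corners is in the cluster. No face belongs to two clusters, because the corners of a face have mutual distance $1$. Since $w\ge Db$, a small cluster does not have both a top face and a bottom face. For each small cluster $\Gamma$, we choose one of its faces $f_\Gamma$, taking a top or bottom face if there is one. We then replace the height on all faces of $\Gamma$ by $\phi(f_\Gamma)$.

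This operation preserves (D1), so it defines a flow $z'$ with value $u$. Both sides of an edge incident to a cluster belong to that cluster. Hence $z'$ vanishes on the edges of the small clusters, and $z'=z=0$ on the edges of the large clusters. For any edge $e$, the element $z'_e$ is the difference of the old heights of two faces whose lower left corners lie in $B(e,Db+1)$. We can walk between them through side-adjacent faces with the same property. Each step either crosses an edge $e'\in B(e,R)$ and changes $\phi$ by $z_{e'}$, or moves along the top or the bottom and does not change $\phi$. Therefore $z'_e\in W_e^+$, as required.

Lemma \ref{L3} now gives the rate $\delta w/(4\ee(2R+1)^2)$ for every $\epsilon$ that is at least the right side of \eqref{E10}. A sufficiently small $c$ satisfies the statement.
\end{proof}

\subsection{Converse and trade-off between rate and distance}

\begin{proof}[Proof of Theorem \ref{T3} (ii)]
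Take $\alpha'$ with $\tau<\alpha'<\alpha$. There is $s$ with $\Pr\{0\leftrightarrow(0,s)\}>\ee^{-\alpha's}$. Hence, for some $r$, this connection occurs inside $B(0,r)$ with probability at least $\ee^{-\alpha's}$.

Consider $2r+1$ consecutive columns of relays. Along the middle column, we chain at most $w/s$ translates of this event, starting at row $r+1$ and ending within $r+s$ rows of the top. We also require the occupation of the remaining nodes at the two ends of the column, whose number is at most $2r+s+1$. By the Harris inequality, these columns contain an occupied $*$-path from row $1$ to row $w$ with probability at least $p^{2r+s+1}\ee^{-\alpha'w}$. The network contains $\lfloor L/(2r+1)\rfloor$ independent trials, so some trial succeeds with probability tending to $1$. Such a $*$-path meets every path from Alice to Bob. Lemma \ref{L4} with $x=0$ completes the proof.
\end{proof}

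\begin{proof}[Proof of Theorem \ref{T3} (iii)]
The rows have no common relay. For fixed $\eta$ and small $p$, Theorem \ref{T2} gives
\begin{align*}
\liminf_{w\to\infty}\frac{C_\epsilon(G_{w,L},p)}{w}\ge\ee^{-\eta}\Big(1-\beta\frac{\ln(1/p)}{\ln(1/(\Lambda p))}\Big).
\end{align*}
We let $p\to0$ and then $\eta\to0$. Conversely, take $0<\beta'<\beta$. Since $Lp^{\lceil\beta'w\rceil}\to\infty$, with probability tending to $1$ some column has its lowest $\lceil\beta'w\rceil$ relays occupied. Then $m_0(G_{w,L}-S)\le(1-\beta')w$. We apply Lemma \ref{L4} and let $\beta'\to\beta$.
\end{proof}

\begin{remark}
The closest result in spirit that we know is due to Gidney and Bergamaschi \cite{GB}, who build on \cite{YK}. They construct a constant-rate quantum memory on a line of $w$ qubits, whose space-time diagram is a strip like ours. Below a noise threshold, its error per cycle is $\exp(-\exp(\Omega(\log^{1/3}w)))$. Their task is different, and it does not allow the long blocks that we use on each edge. In our setting, Theorem \ref{T3} reaches exponential lengths with the optimal exponent and the optimal threshold in $p$.
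\end{remark}

\section{Application to lattice of cities}\label{S5}
When $p$ is large, one can put several independently operated relays at each site. Following \cite{BS}, we call such a site a city. We obtain $G^{(\nu)}_{w,L}$ from $G_{w,L}$ by replacing each node, including those of Alice and Bob, by $\nu$ nodes, and each edge by all the $\nu^2$ edges between the two cities. Its minimum cut is $\nu^2w$. The next theorem shows that a city size independent of $w$ and $L$ makes the ignorance of $S$ almost costless, even though a large network contains many completely occupied cities.

\begin{theorem}\label{T4}
Fix $p,\epsilon\in(0,1)$ and $\alpha,\delta>0$. There is $\nu_0$ such that
\begin{align*}
(1-p)^2-\delta\le\frac{C_\epsilon(G^{(\nu)}_{w,L},p)}{\nu^2w}\le\frac{C^{\rm pas}_\epsilon(G^{(\nu)}_{w,L},p)}{\nu^2w}\le(1-p)^2+\delta
\end{align*}
for all $\nu\ge\nu_0$ and all $w,L$ with $2\le L\le\ee^{\alpha w}$.
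\end{theorem}

\begin{proof}
{\bf Step (1): Converse.}
The fraction of unoccupied relays in a city differs from $1-p$ by at most $1/(2\sqrt\nu)$ in expectation. So the fraction of the $\nu^2w$ edges between columns $1$ and $2$ that lie outside $E(S)$ differs from $(1-p)^2$ by at most $1/\sqrt\nu$ in expectation. These edges form a cut. The Markov inequality and Lemma \ref{L4} give the upper bound when $1/(\delta\sqrt\nu)<1-\epsilon$.

{\bf Step (2): Avoiding bad cities.}
Take $0<\eta<1-p$ and $\mu:=\lceil(1-p-\eta)\nu\rceil$. A city is \emph{bad} when it has fewer than $\mu$ unoccupied nodes. By the Hoeffding inequality, the cities are independently bad with probability at most $p':=\ee^{-2\eta^2\nu}$. We apply the proof of Theorem \ref{T2} and Remark \ref{R2} to $G_{w,L}$ and the set of bad cities, with $q\ge\nu$. Since $\ln(2wL/\epsilon)\le(\alpha+1+\ln(2/\epsilon))w$, the number $m$ in \eqref{E7}, with $p'$ in place of $p$, is at most $\eta w$ for large $\nu$, uniformly in $w$ and $L$. We obtain a list of codes of dimension $k\ge(1-\eta)w$ with average loads at most $\ee^\eta$. With probability at least $1-\epsilon$, all of them avoid the edges of the bad cities.

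{\bf Step (3): Lifting the codes.}
We use a product construction, similar to bivariate secret sharing \cite{BGW}. Take $h_1,\ldots,h_\nu\in\FF_q^\mu$, any $\mu$ of which form a basis. Color the cities black and white as on a chessboard. For each code $(W,[W_e])$ in the list, we define a code on $G^{(\nu)}_{w,L}$ with the space $W\otimes\FF_q^\mu\otimes\FF_q^\mu$. When $e$ joins a black city $x$ and a white city $y$, the edge between the $i$-th node of $x$ and the $j$-th node of $y$ receives the subspace $W_e\otimes h_i\otimes h_j$. The loads are unchanged.

In each city $x$, choose a set $I_x$ of $\mu$ nodes, which are unoccupied unless $x$ is bad. Every $\xi\in\FF_q^\mu$ is written as $\sum_i\xi_{x,i}$, where $\xi_{x,i}\in\FF_qh_i$ and $\xi_{x,i}=0$ for $i\notin I_x$. Let $z$ be an admissible flow on $G_{w,L}$ that has value $u$ and vanishes on the edges of the bad cities. For $\xi,\xi'\in\FF_q^\mu$, we put $z_e\otimes\xi_{x,i}\otimes\xi'_{y,j}$ on the above edge. The sums at the $i$-th node of a black city $x$ and at the $j$-th node of a white city $y$ are
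\begin{align*}
\partial z(x)\otimes\xi_{x,i}\otimes\xi'\quad\hbox{and}\quad\partial z(y)\otimes\xi\otimes\xi'_{y,j},
\end{align*}
respectively. Hence we have an admissible flow with value $u\otimes\xi\otimes\xi'$ that vanishes on $E(S)$. These values span the whole space, so the lifted code avoids $E(S)$. Lemma \ref{L3} gives the rate $\ee^{-\eta}k\mu^2\ge\ee^{-\eta}(1-\eta)(1-p-\eta)^2\nu^2w$. A sufficiently small $\eta$ yields the lower bound.
\end{proof}

\section{Conclusion}\label{S6}
We have studied QKD networks with an authenticated public channel in which Eve occupies a random constant fraction of the relays. Theorem \ref{T1} reduces a scattered attack on a local network to its individual pieces. As a consequence, for sufficiently small $p$, the capacity of a local network is close to its minimum cut up to a logarithmic term. On the square lattice, apart from the boundary case $\alpha=\tau(p)$, the length $\ee^{\alpha w}$ allows either a rate of order $w$ or no positive rate. We have also found the leading order of the capacity for $p\to0$ and for large cities.

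Three problems remain open. We have not determined the capacity per unit width of the square lattice for a fixed $p$, nor whether it is smaller than the rate available when $S$ is known. Our constants and block lengths are very large, and practical codes will need a more economical construction. Lastly, it would be interesting to know whether the same rates are possible for one-way network codes without a public channel.

\appendices

\section{Proof of Lemma \ref{L3}}\label{A1}
We combine error verification with dispute control \cite{BH}. Let $I$ be the length of the list, and let $r$ be a large integer.

{\bf Step (1): Protocol.}
One \emph{round} executes every code of the list $r$ times with fresh link keys. It uses at most $rI\lambda\log_2q$ bits on each edge and gives Alice a string of $rIk\log_2q$ bits. She splits it as $(K',K'')$, where $K''$ has $l:=\lfloor\sqrt r\rfloor$ bits. After the relays have spoken, she announces a fresh uniform binary matrix $H$ with $l$ rows, together with $HK'+K''$. Bob announces whether his own string gives the same result. If so, the round is accepted, and each of them keeps the first part of the string.

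Otherwise, all nodes publish the elements $X_e$ that they used in this round. A relay whose announcements contradict its published elements is \emph{expelled}. An edge is \emph{closed} when its ends publish different elements or one of its ends is expelled. In later rounds, the elements $X_e$ of closed edges and the announcements of expelled relays are defined to be $0$. A missing or malformed message is also read as $0$.

Only relays in $S$ are expelled, and only edges in $E(S)$ are closed. Each rejected round expels a new relay or closes a new edge. Indeed, if it did not, then in each execution the published elements would form one vector $X$ consistent with all announcements and with the elements of Alice and Bob, so that their strings would agree. Hence at most $|V|+|E|$ rounds are rejected. The protocol runs $r+|V|+|E|$ rounds, and outputs the parts kept in the first $r$ accepted rounds. Its rate tends to $k/\lambda$ as $r\to\infty$.

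{\bf Step (2): Robustness.}
In one execution, the difference between the keys of Bob and Alice is the sum, over $v\in S$, of the difference between the announcement of $v$ and $\partial X(v)$. Hence the difference $(Z',Z'')$ of their strings is known to Eve, and it is fixed before $H$ is chosen. The round is accepted exactly when $HZ'=Z''$. For $Z'\neq0$, this has probability $2^{-l}$. Therefore, for every $S$ and every attack,
\begin{align*}
\Pr\{K_A\neq K_B\}\le(r+|V|+|E|)2^{-l}\to0.
\end{align*}

{\bf Step (3): Secrecy.}
Assume that all codes avoid $E(S)$. Condition on the earlier rounds and on the current elements on $E(S)$. By Lemma \ref{L1}, $(K',K'')$ is uniform and independent of the announcements of the unoccupied relays. Eve's own announcements are computed from her information and add nothing to it. Since $K''$ acts as a one-time pad, $K'$ remains uniform given $H$ and $HK'+K''$. Bob's answer is a function of $H$ and $(Z',Z'')$, so it gives Eve nothing new.

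The link keys of an accepted round are never published, and later rounds depend on that round only through Eve's information, which includes the public record. By induction over the rounds, $K_A$ is uniform and independent of $Y_E$. Thus Step (2) implies $\Delta(S)\to0$ for such $S$. The other sets $S$ have total probability at most $\epsilon$, which proves the lemma. \qed

\section{Proof of Lemma \ref{L4}}\label{A2}
This lemma is a strong converse of a standard type (cf.\ \cite{TW}), and we give a direct proof. Fix $S$ with $m_0(G-S)\le x$, and consider the passive attack. Let $X$ be the keys on a minimum cut of $G-S$, which take at most $2^{xn}$ values. The remaining keys and private random variables on the two sides of the cut are independent. Given $X$, Eve's initial information, and the earlier announcements, each announcement depends on at most one side. Hence $K_A$ and $K_B$ are conditionally independent given $(Y_E,X)$.

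Put $\theta:=2^{(xn-\kappa)/2}$. Let ${\cal L}(y)$ be the set of strings $u$ such that $\Pr\{K_A=u\mid Y_E=y,X=\xi\}\ge\theta$ for some $\xi$. Then $|{\cal L}(y)|\le2^{xn}/\theta$. By the conditional independence, the event $\{K_A=K_B\notin{\cal L}(Y_E)\}$ has probability at most $\theta$. Under $P_{UU}\times P_{Y_E}$, it has probability at least $1-2^{xn-\kappa}/\theta=1-\theta$. So the passive attack gives $\Delta(S)\ge1-2\theta$.

When $\lim\kappa/n>x$, we have $\theta\to0$. Then $\liminf{\mathbb E}\Delta(S)\ge\Pr\{m_0(G-S)\le x\}>\epsilon$, so that this rate is not achievable. \qed

\begin{thebibliography}{99}

\bibitem{CY} N. Cai and R. W. Yeung, ``Secure network coding,'' in \emph{Proc. IEEE ISIT}, 2002.

\bibitem{YSJL} H. Yao, D. Silva, S. Jaggi, and M. Langberg, ``Network codes resilient to jamming and eavesdropping,'' arXiv:1001.3714, 2010.

\bibitem{HOKC} M. Hayashi, M. Owari, G. Kato, and N. Cai, ``Secrecy and robustness for active attack in secure network coding and its application to network quantum key distribution,'' arXiv:1703.00723, 2017.

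\bibitem{HC} M. Hayashi and N. Cai, ``Asymptotically secure network code for active attacks and its application to network quantum key distribution,'' arXiv:2003.12225, 2020.

\bibitem{Salvail} L. Salvail, M. Peev, E. Diamanti, R. All\'eaume, N. L\"utkenhaus, and T. L\"anger, ``Security of trusted repeater quantum key distribution networks,'' arXiv:0904.4072, 2009.

\bibitem{Che} P. H. Che, M. Chen, T. Ho, S. Jaggi, and M. Langberg, ``Routing for security in networks with adversarial nodes,'' arXiv:1303.0141, 2013.

\bibitem{SL} R. Sayyari and M. Langberg, ``Secret key-distribution over networks with node-based adversarial errors,'' arXiv:2606.19305, 2026.

\bibitem{Jain} K. Jain, ``Security based on network topology against the wiretapping attack,'' \emph{IEEE Wireless Commun.}, vol. 11, no. 1, 2004.

\bibitem{MNS} T. Mizuki, S. Nakayama, and H. Sone, ``An application of st-numbering to secret key agreement,'' \emph{Int. J. Found. Comput. Sci.}, vol. 22, 2011.

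\bibitem{Ando} Y. Ando, E. Chen, G. Kato, T. Tsurumaru, D. Zhang, and D. Zvada, ``Key relay and secure network coding: One-shot equivalence and separation on undirected networks,'' arXiv:2611.16776, 2026.

\bibitem{BS} T. R. Beals and B. C. Sanders, ``Distributed relay protocol for probabilistic information-theoretic security in a randomly-compromised network,'' arXiv:0803.2919, 2008.

\bibitem{CHK} T. Cui, T. Ho, and J. Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' arXiv:0911.0467, 2009.

\bibitem{HM} D. S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol. 32, 1985.

\bibitem{YK} H. Yamasaki and M. Koashi, ``Time-efficient constant-space-overhead fault-tolerant quantum computation,'' \emph{Nature Physics}, vol. 20, 2024.

\bibitem{GB} C. Gidney and T. Bergamaschi, ``A constant rate quantum computer on a line,'' arXiv:2502.16132, 2025.

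\bibitem{FS} J. Fr\"ohlich and T. Spencer, ``The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy,'' \emph{Commun. Math. Phys.}, vol. 84, 1982.

\bibitem{Gacs} P. G\'acs, ``Reliable computation with cellular automata,'' \emph{J. Comput. Syst. Sci.}, vol. 32, 1986.

\bibitem{Russo} L. Russo, ``On the critical percolation probabilities,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 56, 1981.

\bibitem{Menshikov} M. V. Menshikov, ``Coincidence of critical points in percolation problems,'' \emph{Soviet Math. Dokl.}, vol. 33, 1986.

\bibitem{Grimmett} G. Grimmett, \emph{Percolation}, 2nd ed. Springer, 1999.

\bibitem{BK} J. van den Berg and H. Kesten, ``Inequalities with applications to percolation and reliability,'' \emph{J. Appl. Probab.}, vol. 22, 1985.

\bibitem{BGW} M. Ben-Or, S. Goldwasser, and A. Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{Proc. ACM STOC}, 1988.

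\bibitem{BH} Z. Beerliov\'a-Trub\'{\i}niov\'a and M. Hirt, ``Efficient multi-party computation with dispute control,'' in \emph{Proc. TCC}, 2006.

\bibitem{TW} H. Tyagi and S. Watanabe, ``Converses for secret key agreement and secure computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

\end{thebibliography}

\end{document}
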